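# STABILITY OF BOUNDED POLYNOMIALS AND OF OPTIMAL VALUES ON NON-COMPACT SEMI-ALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomials bounded on a semi-algebraic set $[G\le s]$ provide the changes of variables that make an optimization problem on this set compact. We study their dependence on $s$, in any number of variables. Under a Malgrange condition on the complexified constraints, which holds outside a proper algebraic set of right-hand sides, we prove that the algebra of bounded polynomials and the growth degree of every polynomial are locally constant. If the active gradients are also independent at feasible points, the optimal value of every bounded objective is locally Lipschitz. The real version of the condition implies neither conclusion. For one constraint of degree $d$ in $n$ variables, the algebra changes at fewer than $d^{n-1}$ levels, and this order is sharp for fixed $n$. For one constraint in three variables, it changes only at complex bifurcation values, as Kurdyka, Michalska and Spodzieja proved in two variables.

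**Keywords:** polynomial optimization, bounded polynomials, asymptotic critical value, bifurcation value, Lipschitz stability

## 1. INTRODUCTION

Let $G=(g_1,\dots,g_m)$ be a family of real polynomials in $n$ variables and let $s\in\mathbb R^m$. We are concerned with the problems

$$f_*(s)=\inf_{S_s}f,\qquad S_s=[G\le s]:=\{x\in\mathbb R^n\mid g_1(x)\le s_1,\dots,g_m(x)\le s_m\}.$$

Lasserre's hierarchy [1] is designed for compact feasible sets. In [2, 4], a non-compact problem is made compact by taking as new variables generators of the algebra $B(S_s)$ of polynomials bounded on $S_s$; see also [3]. The constraints there are asymptotic to monomials. As a result, $B(S_s)$ is a monomial algebra, and it is the same for all positive $s$.

For general constraints there is no such description. The algebra of bounded polynomials was studied geometrically by Plaumann and Scheiderer [5], and it need not be finitely generated in three variables (see [6]). It may also change with $s$. Kurdyka, Michalska and Spodzieja [7] showed that, for a polynomial $g$ in two variables, $B([g\le c])$ does not change while $c$ avoids the bifurcation values of the complexification of $g$. In higher dimension, Grandjean and Michalska [8] obtained stability of the growth degree for generic parameters by resolution of singularities. To our knowledge, no counterpart of the criterion in [7] has been available for general polynomials in three or more variables.

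In this paper we give such a criterion for any number of variables and constraints. It is the Malgrange condition of [9, 10], required only at complex points asymptotic to the feasible set. Under this condition, the bounded algebra and all growth degrees are locally constant (Theorem 2). If the active gradients are also independent at feasible points, then every compact model of the problem, and the optimal value of every bounded objective, is Lipschitz in $s$ (Theorem 3). For one constraint in three variables, a separate topological argument gives the criterion of [7] itself (Theorem 4).

The Malgrange condition gives a flow that moves a point $x$ by $O(|s-s'|\,\|x\|)$. In a bounded region, an estimate of this kind is enough for Lipschitz stability [11]. At infinity it is not, because a bounded polynomial can have a very large gradient. We use the complex flow instead to continue the integrals of $f^{2k}$ holomorphically in $s$, and then apply the two-constants theorem. Continuing integrals along moving cycles is a classical idea (see [12]). Examples 2 and 3 show that the real condition cannot replace the complex one.

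The paper is arranged as follows. Section 2 contains notation and known results. Section 3 contains the theorems, their proofs and the examples.

## 2. PRELIMINARY

Throughout, $n\ge2$. For $z,w\in\mathbb C^n$, we put $z\cdot w=\sum z_jw_j$ and denote the Hermitian norm by $\|z\|$. We write $\nabla g=(\partial g/\partial z_j)_j$. For $s\in\mathbb R^m$ and $t\in\mathbb R$, we put $|s|=\max|s_i|$ and $s+t=(s_1+t,\dots,s_m+t)$. For $r>0$ and $f\in\mathbb R[x]$, let

$$S_s(r)=\{x\in S_s\mid \|x\|=r\},\qquad M_f(s,r)=\max_{S_s(r)}|f|,\qquad \widehat M_f(r)=\max_{z\in\mathbb C^n,\ \|z\|\le2r}|f(z)|,$$

where the maximum over the empty set is $0$.

A semi-algebraic function $\varphi(r)$ either vanishes for large $r$ or has a Puiseux expansion $cr^\delta+\cdots$, with $c\ne0$ and $\delta\in\mathbb Q$, which may be differentiated termwise (see [13]). Thus $\varphi'=o(1/r)$ if $\varphi$ is bounded, and $\varphi$ is bounded for large $r$ if $\varphi=O(\log r)$.

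The exponent $\delta$ of $M_f(s,\cdot)$ is the *growth degree* $\deg_s f$. We put $\deg_sf=-\infty$ if $M_f(s,r)=0$ for large $r$. Then

$$B(S_s)=\{f\in\mathbb R[x]\mid \deg_sf\le0\}.$$

**Definition 1** (see [9, 10]). For a polynomial map $F:\mathbb C^n\to\mathbb C^k$, put

$$\nu_F(z)=\min\Big\{\Big\|\sum\lambda_i\nabla F_i(z)\Big\|\ \Big|\ \lambda\in\mathbb C^k,\ \|\lambda\|=1\Big\}.$$

The set $K_\infty(F)$ of *asymptotic critical values* consists of the limits of $F(z^j)$ along sequences with $\|z^j\|\to\infty$ and $\|z^j\|\nu_F(z^j)\to0$. A *bifurcation value* of $g:\mathbb C^n\to\mathbb C$ is a point having no neighbourhood over which $g$ is a trivial smooth fibration.

**Theorem 1** (see [10], [14] and [15], respectively).

*(i). The set $K_\infty(F)$ and the critical values of $F$ lie in a proper algebraic subset of $\mathbb C^k$.*

*(ii). If $g:\mathbb C^n\to\mathbb C$ has degree $d\ge1$, then $K_\infty(g)$ has at most $(d^n-1)/(d+1)$ elements.*

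*(iii). Let $g^{(j)}$ be the homogeneous part of $g$ of degree $j$. Assume that $g$ has isolated singularities at infinity, that is, $\nabla g^{(d)}=0$ and $g^{(d-1)}=0$ define a finite subset of $\mathbb P^{n-1}(\mathbb C)$. Then every element of $K_\infty(g)$ is a bifurcation value.*

The hypothesis of (iii) always holds for $n=2$. Without it, the conclusion fails already for $n=3$ [16].

For a non-empty set $I\subset\{1,\dots,m\}$, put $G_I=(g_i)_{i\in I}$.

**Definition 2.** A point $s\in\mathbb R^m$ is *regular at infinity* for $G$ if there is $\eta>0$ such that

$$\|z\|\,\nu_{G_I}(z)\ge\eta \tag{1}$$

for all non-empty $I$ and all $z\in\mathbb C^n$ that satisfy both of the following conditions:

- $|g_i(z)-s_i|\le\eta$ for $i\in I$;
- $\|z-x\|\le\eta\|x\|$ for some $x\in S_{s+\eta}$ with $\|x\|\ge1/\eta$.

These points form an open set $\mathrm{Reg}(G)$. It contains every $s$ such that $(s_i)_{i\in I}\notin K_\infty(G_I)$ for all $I$. By Theorem 1(i), its complement lies in a proper algebraic subset of $\mathbb R^m$.

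We shall use the following consequence of the two-constants theorem (see [17, Section 4.3]).

**Lemma 1.** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $J$ be holomorphic for $|t|<\varepsilon$, and let $0<a\le b\le c$. Assume that $|J|\le c$ on the disc, $|J|\le b$ on $(-\varepsilon,\varepsilon)$ and $|J|\le a$ on $(-\varepsilon,0]$. Then*

$$|J(\ell)|\le a^\theta b^{1-\theta}(c/b)^{4\ell/\varepsilon}\qquad\text{for }0<\ell\le\varepsilon/4.$$

*Proof.* In the upper or lower half-disc, the harmonic measure of the semicircle at $t$ is

$$\frac2\pi\arctan\frac{2\varepsilon|\operatorname{Im}t|}{\varepsilon^2-|t|^2}.$$

For $|t|\le2\ell$ this is at most $4\ell/\varepsilon$, so $|J(t)|\le b(c/b)^{4\ell/\varepsilon}$ there. Now apply the two-constants theorem in $\{|t|<2\ell\}\setminus(-2\ell,0]$. The harmonic measure $\theta$ of the slit at the point $\ell$ does not depend on $\ell$, and the inequality follows. □

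## 3. STABILITY OF BOUNDED POLYNOMIALS AND APPLICATION

### 3.1. An inequality on large spheres

Fix $s^0\in\mathrm{Reg}(G)$. Let $Q_r=\{z\in\mathbb C^n\mid z\cdot z=r^2\}$. Given $\kappa>0$, put

$$O_r=\{z\in Q_r\mid \operatorname{dist}(z,S_{s^0+\kappa}(r))<\kappa r\}.$$

**Lemma 2.** *There is $\kappa\in(0,1/2]$ such that the following hold for all $r\ge1/\kappa$.*

*(i). At each $z\in O_r$, the differentials $dg_i$ with $|g_i(z)-s_i^0|<\kappa$ are linearly independent on $T_zQ_r$.*

*(ii). There is a smooth vector field $v$ on $O_r$, tangent to $Q_r$ and real at real points, such that $\|v\|\le\sqrt m\,r/\kappa$ and*

$$\nabla g_i(z)\cdot v(z)=1\quad\text{whenever }|g_i(z)-s_i^0|\le\kappa/2. \tag{2}$$

*Proof.* We claim that, for small $\kappa$,

$$r\,\Big\|\sum_{i\in I}\lambda_i\nabla g_i(z)-\mu z\Big\|\ge\kappa \tag{3}$$

whenever $r\ge1/\kappa$, $z\in O_r$, $|g_i(z)-s_i^0|<\kappa$ for $i\in I$, $\|\lambda\|=1$ and $\mu\in\mathbb C$.

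Otherwise we can choose counterexamples depending semi-algebraically on $\kappa\to0$, with $I$ fixed. Since $r\to\infty$, we may use $r$ as the parameter. Then $z'=O(1)$, $z\cdot z'=r$ and

$$\sum\lambda_i\nabla g_i(z)-\mu z=o(1/r).$$

For $i\in I$, the function $g_i(z(r))$ is bounded, so $\nabla g_i(z)\cdot z'=o(1/r)$. Multiplying the displayed relation by $z'$ gives $\mu=o(r^{-2})$. Hence $\sum\lambda_i\nabla g_i(z)=o(1/r)$, contrary to (1). This proves (3), and (i) follows.

The annihilator of $T_zQ_r$ is $\mathbb Cz$. By (3) and duality, the equations $\nabla g_i(z)\cdot v=1$, $i\in I$, have a solution $v\in T_zQ_r$ of norm at most $\sqrt m\,r/\kappa$. The solution of least norm is smooth in $z$.

Near a point $z^0\in O_r$, use this solution for $I=\{i\mid |g_i(z^0)-s_i^0|<\kappa\}$, taking $v=0$ if $I$ is empty. It satisfies (2) near $z^0$. Glue the local fields by a partition of unity, and average the result with $\overline{v(\bar z)}$. □

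From now on, put $r_0=1/\kappa\ge2$ and $\varepsilon_0=\kappa^2/(4\sqrt m)$.

**Lemma 3.** *Let $r\ge r_0$ and $|s-s^0|\le\varepsilon_0$.*

*(i). The sets $S_{s+t}(r)$, $-\varepsilon_0\le t\le\varepsilon_0$, are mutually diffeomorphic compact $(n-1)$-manifolds with corners, possibly empty.*

*(ii). There is $V=V(s,r)>0$ such that, for every polynomial $q$, the area integral $\int_{S_{s+t}(r)}q$ extends to a holomorphic function $J$ on $|t|<\varepsilon_0$ with $|J|\le V\widehat M_q(r)$.*

*Proof.* (i) These sets are manifolds with corners by Lemma 2(i). For complex $t$ with $|t|\le\varepsilon_0$, let $\Theta_t$ be the time-one map of $\dot z=t\,v(z)$. A trajectory starting in $S_{s^0+\kappa}(r)$ has length at most $\kappa r/4$. It therefore exists up to time one and stays in $O_r$.

Along a trajectory, consider $h_i(\tau)=g_i(z(\tau))-s_i-\tau t$, for $0\le\tau\le1$. Since $2\varepsilon_0<\kappa/2$, condition (2) shows that $h_i'=0$ near every zero of $h_i$. Thus $h_i$ vanishes identically or nowhere. On the face $F_i=S_s(r)\cap\{g_i=s_i\}$, we obtain

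$$g_i\circ\Theta_t=s_i+t. \tag{4}$$

For real $t$, real trajectories preserve the sign of $h_i$. Hence $\Theta_t$ maps $S_s(r)$ onto $S_{s+t}(r)$, with inverse $\Theta_{-t}$, and it preserves orientation.

(ii) On $Q_r$, consider the form

$$\alpha=\frac{q(z)}r\sum_j(-1)^{j-1}z_j\,dz_1\wedge\dots\wedge\widehat{dz_j}\wedge\dots\wedge dz_n.$$

It is holomorphic of top degree, hence closed. On the real sphere it is $q$ times the area form. Put $J(t)=\int_{S_s(r)}\Theta_t^*\alpha$. This function has the required values for real $t$. The bound follows from compactness and $\|\Theta_t\|\le2r$.

For $w\in\mathbb C$, let $\partial_w$ be the real derivative with respect to $t$ in the direction $w$, and put $\xi_w=\partial_w\Theta_t$. The formulas of Cartan and Stokes give

$$\partial_wJ=\sum_i\int_{F_i}\alpha(\xi_w,d\Theta_t(\cdot),\dots,d\Theta_t(\cdot)).$$

By (4), $dg_i(\xi_w)=w$ on $F_i$. Consequently, $\xi_{\sqrt{-1}}-\sqrt{-1}\,\xi_1$ and the images of the tangent vectors of $F_i$ all lie in $TQ_r\cap\ker dg_i$. This space has complex dimension $n-2$, so the complex multilinear $(n-1)$-form $\alpha$ vanishes on it. Hence $\partial_{\sqrt{-1}}J=\sqrt{-1}\,\partial_1J$, and $J$ is holomorphic. □

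The next inequality has no constant depending on $f$ or $r$.

**Proposition 1.** *Let $r\ge r_0$, $|s-s^0|\le\varepsilon_0$ and $0<4\ell\le\varepsilon\le\varepsilon_0$. Let $f\in\mathbb R[x]$, and let $0<a\le b\le c$ be upper bounds for $M_f(s,r)$, $M_f(s+\varepsilon,r)$ and $\widehat M_f(r)$, respectively. Then*

$$M_f(s+\ell,r)\le a^\theta b^{1-\theta}(c/b)^{4\ell/\varepsilon}. \tag{5}$$

*Proof.* Apply Lemma 3 to $q=f^{2k}$, with $V$ at least the area of the sphere. The sets $S_{s+t}$ increase with $t$, so Lemma 1 applies with the bounds $Va^{2k}$, $Vb^{2k}$, $Vc^{2k}$. It gives

$$\Big(\int_{S_{s+\ell}(r)}f^{2k}\Big)^{1/2k}\le V^{1/2k}a^\theta b^{1-\theta}(c/b)^{4\ell/\varepsilon}.$$

The set $S_{s+\ell}(r)$ is the closure of its interior in the sphere. Hence the left-hand side tends to $M_f(s+\ell,r)$ as $k\to\infty$. □

### 3.2. The algebra of bounded polynomials

**Theorem 2.** *Let $s,s'$ belong to the same connected component of $\mathrm{Reg}(G)$. Then $\deg_sf=\deg_{s'}f$ for every $f\in\mathbb R[x]$. In particular, $B([G\le s])=B([G\le s'])$.*

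*Proof.* It suffices to prove that $\deg_sf$ is constant for $|s-s^0|<\varepsilon_0$. By monotonicity in $s$, it is enough to treat

$$\delta(t)=\deg_{s^0+t}f,\qquad |t|<\varepsilon_0.$$

If $f=0$ or $S_{s^0}$ is bounded, then $\delta\equiv-\infty$, by Lemma 3(i). Otherwise, all the sets $S_{s^0+t}(r)$ have interior points in the sphere for large $r$. A non-zero polynomial vanishes on only finitely many of these spheres. Thus $\delta$ is a non-decreasing function $[-\varepsilon_0,\varepsilon_0]\to\mathbb Q$.

Fix $t\in(-\varepsilon_0,\varepsilon_0)$ and a small $\varepsilon>0$. Apply (5) at $s=s^0+t-\ell/2$, taking $a,b,c$ equal to the three maxima. Comparing exponents as $r\to\infty$, we get

$$\delta(t+\ell/2)\le\theta\,\delta(t-\ell/2)+(1-\theta)\,\delta(t+\varepsilon)+\frac{4\ell}{\varepsilon}\big(\deg f-\delta(-\varepsilon_0)\big).$$

Let first $\ell\to0$ and then $\varepsilon\to0$. The one-sided limits satisfy

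$$\delta(t+)\le\theta\,\delta(t-)+(1-\theta)\,\delta(t+).$$

Hence $\delta(t+)=\delta(t-)$. Thus $\delta$ is continuous with rational values, so it is constant. □

For one constraint $g$, call $c\in\mathbb R$ a *jump level* if $t\mapsto B([g\le t])$ is not constant on any neighbourhood of $c$. Theorems 1 and 2 give the following.

**Corollary 1.** *Let $g\in\mathbb R[x]$ have degree $d\ge1$. Every jump level lies in $K_\infty(g)$, so there are at most $(d^n-1)/(d+1)$ of them. If $g$ has isolated singularities at infinity, every jump level is a bifurcation value.*

For $n=2$, the last assertion recovers the result of [7].

**Example 1.** The order $d^{n-1}$ is sharp for fixed $n$. Write $x=(x',x_n)$. Let $P(t)=(t-1)\cdots(t-e)$ and $\phi(x')=\sum_{j<n}a_jx_j^2$, with $a_j>0$ linearly independent over $\mathbb Q$. The polynomial

$$g=\phi(x')+x_n^2\sum_{j<n}P(x_j)^2$$

has degree $d=2e+2$. For a point $b$ of the grid $\{1,\dots,e\}^{n-1}$, choose a polynomial $L_b(x')$ equal to $1$ at $b$ and to $0$ at the other grid points.

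If $c\ge\phi(b)$, then $[g\le c]$ contains the line $x'=b$, on which $x_nL_b$ is unbounded. If $c<\phi(b)$, then $L_b^2\le C\sum P(x_j)^2$ on the compact set $[\phi\le c]$, because the roots of $P$ are simple. Hence $x_nL_b$ is bounded on $[g\le c]$. The numbers $\phi(b)$ are therefore $(d/2-1)^{n-1}$ distinct jump levels.

**Example 2.** Real asymptotic critical values do not account for all jump levels. Let

$$g=F(xy,xz)+y^2+z^2,\qquad F(u,w)=(uw-1)^2+(u^2-1)^2,$$

and write $u=xy$, $w=xz$. For $c<1$, on $[g\le c]$ the function $|u|$ is bounded away from zero and $|uw|\le2$. So $w$ is bounded. On the curve $x=\tau^3$, $u=1/\tau$, $w=\tau$, we have $g=1-2\tau^{-2}+2\tau^{-4}+\tau^{-8}<1$ for large $\tau$. Thus $1$ is a jump level.

Since $yg_y+zg_z-xg_x=2(y^2+z^2)$, the only real critical value is $2$. Suppose that $g\to1$ and $\|(x,y,z)\|\,\|\nabla g\|\to0$ along a real sequence tending to infinity. Then $y,z,u,uw$ are bounded and $|x|\to\infty$. Moreover,

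$$xg_y=x^2F_u+2u\to0,\qquad xg_z=x^2F_w+2w\to0.$$

The critical values of $F$ are $0$ and $2$, so $w$ has no bounded subsequence. But

$$u\,xg_y-w\,xg_z=4x^2u^2(u^2-1)+2u^2-2w^2.$$

The left-hand side is $o(|w|)$. Since $u\to0$, the right-hand side is eventually at most $-w^2$. This contradiction shows that the real Malgrange condition holds at $1$.

### 3.3. The optimal value

**Theorem 3.** *Let $s^0\in\mathrm{Reg}(G)$ and $S_{s^0}\neq\emptyset$. Assume that, at every $x\in S_{s^0}$, the gradients $\nabla g_i(x)$ with $g_i(x)=s_i^0$ are linearly independent. Then $s^0$ has a neighbourhood $U$ with the following properties.*

*(i). For every polynomial map $\Phi:\mathbb R^n\to\mathbb R^k$ bounded on $S_{s^0}$, the compact sets $\overline{\Phi(S_s)}$ form a Lipschitz function of $s\in U$ in the Hausdorff metric.*

*(ii). For every $f\in B(S_{s^0})$, the optimal value $f_*(s)$ is Lipschitz on $U$.*

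*(iii). Let $\Phi$ be as in (i), and put $\Omega=\overline{\Phi(\mathbb R^n)}$. If $g_i=\hat g_i\circ\Phi$ and $f=\hat f\circ\Phi$ for polynomials $\hat g_i,\hat f$, then for $s\in U$*

$$\overline{\Phi(S_s)}=[\hat G\le s]\cap\Omega,\qquad f_*(s)=\min_{[\hat G\le s]\cap\Omega}\hat f.$$

By Theorem 1(i), the hypotheses hold for all feasible $s^0$ outside one proper algebraic set, which depends on neither $f$ nor $\Phi$. Part (iii) is the conclusion of [4, Theorem 3], obtained there for monomial maps in two variables under an assumption on local minimal values.

*Proof.* Put $\varepsilon=\varepsilon_0/4$ and $U=\{|s-s^0|<\varepsilon_1\}$, with $\varepsilon_1\le\varepsilon/8$ to be chosen. We show that

$$\operatorname{dist}(\Phi(x),\Phi(S_s))\le C\ell\qquad\text{for }s\in U,\ 0<\ell\le2\varepsilon_1,\ x\in S_{s+\ell}. \tag{6}$$

By Theorem 2, we may scale $\Phi$ so that $\|\Phi\|\le1/2$ on $S_{s^0+2\varepsilon}$.

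Case 1: $\|x\|\le r_0$. We use the independence of the gradients, compactness and a partition of unity. These give $\eta>0$ and a bounded smooth real vector field $w$ such that $\nabla g_i\cdot w=1$ at the points of $S_{s^0+\eta}$ of norm at most $r_0+1$ where $|g_i-s_i^0|\le\eta$. Choose $\varepsilon_1$ small in terms of $\eta$ and $\sup\|w\|$. As in Lemma 3, the flow of $-w$ takes $x$ in time $\ell$ to a point of $S_s$ at distance $O(\ell)$. This gives (6).

Case 2: $r=\|x\|\ge r_0$. The set $S_s(r)$ is not empty, by Lemma 3(i). Put

$$\rho=\operatorname{dist}(\Phi(x),\Phi(S_s(r)))\le1,$$

and assume $\rho>0$. Choose an odd integer $N\in[2/\rho,4/\rho]$, and define a polynomial $\psi$ by

$$\psi(\sin^2\varphi)=\frac{\sin N\varphi}{N\sin\varphi}.$$

Then $\psi(0)=1$, $|\psi|\le1$ on $[0,1]$ and $|\psi|\le1/2$ on $[\rho^2,1]$. Also $\psi(y)=N^{-1}\sum_{|j|<N/2}\zeta^j$, where $\zeta+\zeta^{-1}=2-4y$. Hence $|\psi(y)|\le(3+4|y|)^N$ for complex $y$. The polynomial

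$$p(z)=\psi\Big(\sum_j(\Phi_j(z)-\Phi_j(x))^2\Big)$$

therefore satisfies

$$p(x)=1,\qquad M_p(s,r)\le\tfrac12,\qquad M_p(s+\varepsilon,r)\le1,\qquad \widehat M_p(r)\le r^{C_1/\rho},$$

where $C_1$ depends only on $\Phi$. Proposition 1 gives $1\le2^{-\theta}r^{4C_1\ell/(\varepsilon\rho)}$. That is, $\rho\le C_2\ell\log r$.

Let $\Lambda(r)$ be the supremum of $\rho/\ell$ over all $s,\ell,x$ as in (6) with $\|x\|=r$, and let $\Lambda(r)=0$ if there are none. This function is semi-algebraic, and $\Lambda(r)\le C_2\log r$ on $[r_0,\infty)$. It is therefore bounded, and (6) follows.

Since $S_{s'}\subset S_{s+|s-s'|}$, estimate (6) proves (i). Taking $\Phi=f$ gives (ii).

For (iii), let $u\in[\hat G\le s]\cap\Omega$, and write $u=\lim\Phi(x^j)$. Then $x^j\in S_{s+\ell_j}$ for some $\ell_j\to0$, so $u\in\overline{\Phi(S_s)}$ by (6). The opposite inclusion and the formula for $f_*$ follow by continuity. □

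**Example 3.** The real Malgrange condition does not imply (ii), even in the plane. Let $u=xy$, $g=x^2+(u^2-1)^3$ and $f=-u^2$. We have

$$g_x=x\big(2+6y^2(u^2-1)^2\big).$$

The only real critical value is $-1$. Along a real sequence tending to infinity with $g\to0$, we have $x\to0$ and $u^2\to1$, so $|yg_x|\ge2|u|\to2$. Thus the real condition holds at $0$. The objective $f$ is bounded on every sublevel set, but $f_*(c)=-1-c^{1/3}$ for $c>-1$, which is not Lipschitz at $0$.

### 3.4. Polynomials in three variables

In three variables, the assumption on singularities at infinity in Corollary 1 can be removed.

**Theorem 4.** *Let $g\in\mathbb R[x_1,x_2,x_3]$ be non-constant. Every jump level of $g$ is a bifurcation value of $g:\mathbb C^3\to\mathbb C$.*

We derive it from the following statement.

**Proposition 2.** *Let $f,g\in\mathbb R[x_1,x_2,x_3]$. Assume that $g:\mathbb C^3\to\mathbb C$ is a trivial smooth fibration with connected fibres near $0$. If $f$ is bounded on $\mathbb R^3\cap g^{-1}(t)$ for every $t<0$ close to $0$, then $f$ is bounded on $\{x\in\mathbb R^3\mid |g(x)|\le\varepsilon\}$ for some $\varepsilon>0$.*

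The proof uses a double cover near infinity that distinguishes real points from points where $f$ is large.

Cohomology is taken with coefficients in $\mathbb Z/2$. The group $\Gamma=\mathbb Z/2$ acts by complex conjugation, and $H^*_\Gamma$ denotes equivariant cohomology. We use two standard facts (see [18]).

- The group $H^1_\Gamma$ classifies double covers equipped with an involution lifting conjugation. A class is non-zero at a fixed point exactly when the involution exchanges the two points above it.
- A closed equivariant inclusion of semi-algebraic sets that induces an isomorphism in $H^*$ also induces one in $H^*_\Gamma$. By Smith theory, it induces one in the cohomology of the fixed sets as well.

If $f$ is algebraic over $\mathbb C(g)$, it is constant on each fibre near $0$ and depends continuously on the fibre. Proposition 2 is then clear. We therefore assume that $f$ and $g$ are algebraically independent.

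Let $K$ be the algebraic closure of $\mathbb C(f,g)$ in $\mathbb C(x)$, and put $A=K\cap\mathbb C[x]$. The ring $A$ is normal with fraction field $K$. It is finitely generated by Zariski's theorem [19], because $K$ has transcendence degree two. It is stable under conjugation, so it has real generators. They define a dominant equivariant map

$$\pi:\mathbb C^3\to Y\subset\mathbb C^k$$

to a normal surface, on which $f$ and $g$ are regular functions. The general fibre of $\pi$ is irreducible. Hence there is a conjugation-invariant curve $Z\subset Y$ outside which $\pi$ is a locally trivial fibration with connected fibres [20].

Let $X_t\subset\mathbb C^3$ and $Y_t\subset Y$ be the fibres of $g$. Since $A\cap g\mathbb C[x]=gA$, the curve $Y_0$ is reduced and irreducible, and $X_0\to Y_0$ is dominant. At the smooth points of $Y_0$, the surface $Y$ is smooth and $g$ is a submersion.

Choose $r$ so that $X_0$ is transversal to all spheres of radius at least $r$. Then choose $R>\max_{\|z\|\le r}\|\pi(z)\|$ so that $Y_0\cap\{\|u\|\ge R\}$ is smooth and transversal to all spheres. Put

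$$X_t'=X_t\cap\{\|z\|\le r\},\qquad Y_t'=Y_t\cap\{\|u\|\le R\},\qquad E_t=Y_t\cap\{\|u\|\ge R\}.$$

For a sufficiently small open disc $\Delta$ centred at $0$, with $\Delta^*=\Delta\setminus\{0\}$, the following hold.

(a) The families $X_t$ and $X'_t$ are trivial over $\Delta$. Since $X_0'\subset X_0$ is a homotopy equivalence, so are all the inclusions $X_t'\subset X_t\subset g^{-1}(\Delta)$.

(b) The boundaries $\partial E_t$ form a trivial family of disjoint circles $C_t^i$.

(c) For $t\in\Delta^*$, the curve $Y_t$ is smooth and connected, $Y_t\cap Z$ is finite, and $Y_t'$ is connected. For the last point, each component of $Y_t'$ meets some $C_t^i$, since an affine curve has no compact component. The circles $C^i_0$ are joined by paths in the smooth part of $Y_0'$, and these paths persist in nearby fibres.

(d) The punctures of the curves $Y_t$ form an unramified covering of $\Delta^*$. On each component of this covering, $f$ is either everywhere finite or everywhere infinite. To see this, extend $(g,f)$ to a morphism from a smooth projective model of $Y$ to $\mathbb P^1\times\mathbb P^1$, and exclude finitely many values of $t$.

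**Claim 1.** *For $t\in\Delta$, the set $E_t$ is a disjoint union of once-punctured closed discs $E_t^i$ with boundaries $C_t^i$. If $t\ne0$ and $b\in E_t\setminus\partial E_t$, then the divisor $\pi^*b$ on $X_t$ has a component of odd multiplicity.*

*Proof.* For $t=0$, the first assertion follows from the choice of $R$. Let $t\ne0$. The general fibre of $X_t\to Y_t$ is connected. Hence, for every finite set $T\subset Y_t$, the map $X_t\setminus\pi^{-1}(T)\to Y_t\setminus T$ is surjective on fundamental groups, and

$$H^1(Y_t\setminus T)\longrightarrow H^1(X_t\setminus\pi^{-1}(T))\quad\text{is injective.} \tag{7}$$

By (7), (a) and the inclusion $\pi(X_t')\subset Y_t'$, the restriction $H^1(Y_t)\to H^1(Y_t')$ is injective. As $Y_t'$ is connected, we get

$$H^1(E_t,\partial E_t)=H^1(Y_t,Y_t')=0.$$

Each component of $E_t$ has a boundary, and it is non-compact by the maximum principle. So its cohomology relative to the boundary vanishes in all degrees, and its Euler characteristic is zero. It is therefore a once-punctured disc.

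A cut in $E_t^i$ from $b$ to the puncture defines a double cover of $Y_t\setminus\{b\}$ that is non-trivial around $b$ and trivial over $Y_t'$. If $\pi^*b$ had no component of odd multiplicity, the pull-back of this cover would extend to $X_t$. Being trivial over $X_t'$, it would be trivial by (a). This contradicts (7). □

Put $E^i=\bigcup_{t\in\Delta}E_t^i$. These sets are the connected components of the manifold with boundary $\bigcup_t E_t$. Indeed, $g$ is a submersion on this manifold and on its boundary, so a path in $E_t$ ending on $C_t^i$ can be moved to nearby fibres.

Fix a negative $t_0\in\Delta$ such that $f$ is bounded on $X_{t_0}\cap\mathbb R^3$. Put

$$W=\{z\in\mathbb C^3\mid g(z)\in\Delta,\ \|z\|\ge r\}.$$

**Claim 2.** *There is $\beta\in H^1_\Gamma(W)$ that is non-zero at every real point of $W$ and vanishes on $X_{t_0}\cap\{|f|>L\}$ for large $L$.*

*Proof.* Take a smooth projective compactification $\overline X$ of $X_{t_0}$, defined over $\mathbb R$, on which $f$ extends to a morphism to $\mathbb P^1$. Write its boundary curve as $D=N\cup D'$, where $N=f^{-1}(\infty)$ and $D'$ is the union of the other components. The real points of $X_{t_0}$ are dense in $\overline X(\mathbb R)$, and $f$ is bounded on them. Hence $N$ has no real point, and the finite set $N\cap D'$ consists of conjugate pairs.

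Consider the double cover $N\times\{\pm1\}$ with involution $(z,e)\mapsto(\bar z,e)$, and the double cover $D'\times\{\pm1\}$ with involution $(z,e)\mapsto(\bar z,-e)$. For each pair $\{a,\bar a\}\subset N\cap D'$, glue them by $e\mapsto e$ over $a$ and by $e\mapsto-e$ over $\bar a$. The involutions are compatible with this gluing.

We obtain an equivariant double cover of $D$. An equivariant retraction extends it to a neighbourhood of $D$. For large $r'$, it defines a class on $W'=X_{t_0}\cap\{\|z\|\ge r'\}$. This class is non-zero at every real point and vanishes where $|f|$ is large.

It remains to show that $W'\subset W$ induces an isomorphism in cohomology. Put $W_0=W\cap X_{t_0}$. By (a) and excision, the inclusions of $\partial X'_{t_0}$ in $W_0$ and in $W$ induce isomorphisms, and hence so does $W_0\subset W$. For large $r'$, the set $W_0$ deformation retracts onto the compact cobordism $W_0\cap\{\|z\|\le r'\}$. The cohomology of this cobordism relative to its inner boundary therefore vanishes. By Poincaré–Lefschetz duality, so does its cohomology relative to the outer boundary. Thus $H^*(W_0,W')=0$.

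The class therefore extends to $\beta\in H^1_\Gamma(W)$. By Smith theory, each component of $W\cap\mathbb R^3$ meets $W'$. The value of $\beta$ at real points is locally constant, so it is non-zero at all of them. □

*Proof of Proposition 2.* By (d), whether $f$ has a pole at the puncture of $E_t^i$ does not depend on $t\in\Delta^*$. If it does have a pole, call $E^i$ *polar*. For $t\neq0$, the maximum principle gives

$$|f|\le\max_{Y\cap\{\|u\|\le R\}}|f|$$

on $Y_t'$ and on all non-polar $E_t^i$. It is therefore enough to show that no real point $x$ has $\pi(x)$ in the interior $U$ of a polar $E^i$. The bound then extends to the real zero set of $g$ by continuity.

Suppose that such a point $x$ exists. Then $U$ is invariant under conjugation, and $\pi^{-1}(U)\subset W$. We show that $\beta$ descends to $U$.

Over the connected set $U\setminus Z$, the map $\pi$ is a fibration with connected fibres. By Claim 2, the cover $\beta$ is trivial on the fibres over the points of $E^i_{t_0}$ near the puncture. It is thus trivial on all fibres over $U\setminus Z$. Its sheets over these fibres form an equivariant double cover $\gamma$ of $U\setminus Z$, with $\pi^*\gamma=\beta$.

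The cover $\gamma$ is unramified along every irreducible component of $Z\cap U$. There are two cases.

Case 1: the component is not contained in $Y_0$. At a general point $b$, it is transversal to a fibre $Y_t$ with $t\ne0$. Take a small loop in $X_t$ around a component of $\pi^*b$ of odd multiplicity, which exists by Claim 1. The loop is contractible in $\pi^{-1}(U)$, and its image winds an odd number of times around $Z$. Hence the local monodromy of $\gamma$ is trivial.

Case 2: the component is contained in $Y_0$. Its general point is the image of a point of $X_0$. The function $g$ winds once along a small loop around $X_0$ at that point, and the same argument applies.

Thus $\gamma$ extends to a class in $H^1_\Gamma(U)=H^1_\Gamma(E^i)$, and $\pi^*\gamma=\beta$ on $\pi^{-1}(U)$. By Claim 2 and the connectedness of the fibres, $\gamma$ vanishes near the puncture of $E^i_{t_0}$, and hence on $E^i_{t_0}$. Put $t_1=g(x)$. The equivariant inclusions

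$$E^i_{t_0}\supset C^i_{t_0}\subset\bigcup_{t\in\Delta}C_t^i\supset C^i_{t_1}\subset E^i_{t_1}$$

are homotopy equivalences. So $\gamma$ vanishes on $E^i_{t_1}$, and $\beta$ vanishes at $x$. This contradicts Claim 2. □

*Proof of Theorem 4.* Let $c\in\mathbb R$ not be a bifurcation value. By Corollary 1, there is $\varepsilon>0$ such that $B([g\le t])$ is constant on each of $[c-\varepsilon,c)$ and $(c,c+\varepsilon]$. Let $f\in B([g\le c-\varepsilon])$. Then $f$ is bounded on $[g\le t]$ for every $t<c$. We must show that it is bounded on $[g\le t]$ for some $t>c$.

Write $g=\phi\circ h$, where $\phi$ is a polynomial in one variable and the general fibre of $h$ is irreducible. The polynomial $h$ is unique up to an affine change [21]. Normalizing its constant term to $0$ and one non-zero coefficient to $1$ makes $h$ and $\phi$ real.

Since $c$ is not a critical value of $g$, the roots $a$ of $\phi-c$ are simple. Over a small disc around $c$, the fibration $g$ is the disjoint union of the restrictions of $h$ over neighbourhoods of these roots. Each restriction is therefore a trivial fibration with connected fibres. Only the real roots contribute real points.

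For each real root $a$, apply Proposition 2 to $f$ and $\phi'(a)(h-a)$. It follows that $f$ is bounded on $\{x\in\mathbb R^3\mid |g(x)-c|\le\varepsilon'\}$ for some $\varepsilon'>0$. Hence $f\in B([g\le c+\varepsilon'])$, and $c$ is not a jump level. □

## 4. CONCLUSION

We have shown that the complex Malgrange condition acts as a constraint qualification at infinity. On each connected component of the set of right-hand sides that satisfy it, the algebra $B([G\le s])$ and all growth degrees are constant. When the active gradients are also independent at feasible points, all compact models and the optimal values of all bounded objectives are locally Lipschitz. These results require neither monomial asymptotics nor finite generation.

For one constraint, the algebra changes only at complex bifurcation values if there are three variables or if the singularities at infinity are isolated. We have not decided whether this last statement holds for all polynomials in four or more variables.
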